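\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bg}{\boldsymbol{g}}

\begin{document}

\title{The Exact Worst-Case Trade-off Between Beliefs and Raw Data in Finite Word-of-Mouth Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much of an agent's memory can be replaced by beliefs in a finite, finite-horizon team with word-of-mouth communication. A belief is the conditional distribution of the state and the remaining data given a part of the memory, where the part is chosen from the network alone. We group the transmitted packets into classes by their arrival times and show that each belief can replace one class and no more. With $b$ beliefs, it is optimal to retain the packets outside the $b$ largest classes. If enough time remains for all packets to arrive, any summary of smaller rate has the largest possible worst-case loss over systems with arbitrarily large, time-varying alphabets. As a consequence, we characterize the networks on which the structural result of the prescription approach of Dave and Malikopoulos holds for all systems. It holds when every link has unit delay, and it fails for every indexing of the agents when every link has delay at least two. We give the smallest correction that restores it. Its simplified form with connection terms fails on every network of two or more agents.
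\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that control a common system over a network accumulate data at every time step. A structural result identifies a statistic of these data on which an optimal decision can be based. For a single agent, the statistic is her belief about the state. For a team with delayed communication, the common information approach \cite{nmt11,nmt13} replaces the data known to everyone by one belief. The data still in transit remain in the control law in raw form, and their amount grows with the delays.

Dave and Malikopoulos \cite{dm,dm0} proposed the prescription approach to reduce this remainder. They consider word-of-mouth communication, in which observations and actions are relayed through a directed network with link delays. They index the $K$ agents and form one belief from the data shared by the first $m$ agents, for each $m=1,\dots,K$. Their structural result asserts that these beliefs can take the place of the shared data. In particular, the first agent would act on $K$ beliefs alone, however long the delays are.

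In this paper, we find the limit of this idea. We let an agent condition on any subsets of her memory, nested or not, and we let her keep an arbitrary encoded summary in addition. We then compute how long the summary must be. The answer depends on when each packet will reach the agents who do not yet have it, and not only on who has it now.

\subsection{Related Work}

Witsenhausen \cite{wit} conjectured a structural result for delayed sharing. Varaiya and Walrand \cite{vw} proved it for a delay of one step and disproved it for longer delays. Their counterexample concerns the statistic that replaces the \emph{common} data. Nayyar, Mahajan, and Teneketzis \cite{nmt11,nmt13} gave a valid statistic for the common data and left the private data uncompressed. Their result applies to every word-of-mouth network and is the case of one belief in our trade-off.

Several works compress private data. Oliehoek, Whiteson, and Spaan \cite{ows} showed, for teams without communication, that two histories of an agent can be merged when they induce the same belief about the state and the other agents' histories. This is the closest antecedent of our Theorem~\ref{thm:upper}. With communication, this criterion is inadequate, because parts of the history will later be delivered to other agents (see Section~\ref{sec:binary}). Tavafoghi, Ouyang, and Teneketzis \cite{tot} proposed general conditions for a compression of private data to be sufficient. Dave, Venkatesh, and Malikopoulos \cite{dvm} replaced the memory of one of two agents by beliefs, under an assumption that excludes delayed delivery of her data to the other agent. Charalambous, Guvercin, and Djouadi \cite{cgd} recently used a private and a common belief to study person-by-person optimality under delayed sharing. We are not aware of an earlier necessary and sufficient condition on the conditioning sets, or of an earlier counterexample to the results of \cite{dm}.

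Our arguments borrow several ideas. Lamperski and Lessard \cite{ll} group disturbances by the agents who know them in linear-quadratic control. The link between coordination and common knowledge at agent-dependent times appears in Halpern and Moses \cite{hm}. Regenerating data from a sufficient statistic is classical \cite{bah}, and its use with shared randomness in teams is related to the coordinated garblings of \cite{lrs}. Our lower bound combines number-on-the-forehead information \cite{cfl}, polynomial fingerprints \cite{sch}, and the Loomis--Whitney inequality \cite{lw}.

\subsection{Contributions}

All our results concern finite systems over a finite horizon on a strongly connected network with $K\ge2$ agents and positive integer delays. The contributions are the following.

(1) We prove a structural result that needs no indexing of the agents and no raw data. Each agent uses one belief for each class of packets with the same arrival times (Theorem~\ref{thm:upper}).

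(2) We prove a matching lower bound (Theorems~\ref{thm:lower} and~\ref{thm:trade}). It applies to all conditioning sets fixed independently of the system, at any time that precedes the horizon by at least the largest delay. Suppose that one agent, at one such time, has a summary of smaller rate than the packets that her beliefs leave uncovered. Then there are systems, with large time-varying alphabets, in which the optimal team never fails while the restricted team fails with probability arbitrarily close to one.

(3) We give a necessary and sufficient condition on the delays for the structural result of \cite{dm} to hold for all systems, and the smallest correction when it does not (Theorem~\ref{thm:presc}). We also show that on every network there are systems for which the simplified result of \cite{dm} is false (Theorem~\ref{thm:conn}).

\subsection{A Binary System}\label{sec:binary}

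Consider two agents and the times $t=0,1,2$. The delay from agent $1$ to agent $2$ is two steps, and the reverse delay is one step. Let $\theta$ be a fair bit. At time $0$, agent $1$ observes a bit $Y_0^1$ that differs from $\theta$ with probability $1/4$, through independent noise. At time $1$, she observes $Y_1^1=\theta$. All other observations are constant, and all actions are binary. The state consists of $\theta$ and, at time $2$, a copy of $U_1^1$. The total cost is
\begin{equation*}
\mathbf{1}\{U_2^2\ne\theta\}+\mathbf{1}\{U_1^1\ne U_2^2\}.
\end{equation*}
The action $U_2^2$ can depend only on $Y_0^1$. Thus, the optimal expected cost is $1/4$, attained by $U_1^1=U_2^2=Y_0^1$.

At time $1$, the belief based on the common data is constant. The belief of agent $1$ about the state and the data of agent $2$ is determined by $\theta$. The structural result of \cite{dm} therefore makes $U_1^1$ a function of $\theta$. If agent $2$ uses the rule $U_2^2=Y_0^1$, each term of the cost then has expectation at least $1/4$. If she uses any other rule, the first term alone has expectation at least $1/2$. The restriction doubles the cost.

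Once agent $1$ has seen $Y_1^1$, the older observation tells her nothing about the state. She needs it because it reaches agent $2$ before $Y_1^1$ does.

\subsection{Organization}

Section II gives the model and the compression problem. Section III introduces the arrival classes. Section IV contains the structural result, the lower bound, and the trade-off. Section V applies them to the prescription approach, and Section VI discusses their scope. The two longer proofs are in the appendices.

\section{Problem Formulation}

\subsection{Network and System Description}

We use the model of \cite{dm}. The agents $\cK=\{1,\dots,K\}$, $K\ge2$, are the vertices of a strongly connected directed graph. Each link joins two distinct agents and has a positive integer delay. Let $d^{[j,k]}$ be the least total delay of a path from $j$ to $k$, with $d^{[k,k]}=0$, and let $D:=\max_{j,k}d^{[j,k]}$. These delays satisfy the triangle inequality.

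A \emph{system} on this network has a horizon $T$, and its state and observations satisfy
\begin{equation}
X_{t+1}=f_t(X_t,U_t^{1:K},W_t),\qquad Y_t^k=h_t^k(X_t,V_t^k),
\end{equation}
where $U_t^k$ is the action of agent $k$. The cost at time $t$ is $c_t(X_t,U_t^{1:K})$.

\subsection{Assumptions}

\begin{assumption}
The variables $X_0$, $W_t$, and $V_t^k$, for all $t$ and $k$, are mutually independent. The agents know their distributions, the network, and the functions $f_t$, $h_t^k$, and $c_t$.
\end{assumption}

\begin{assumption}
All system variables take values in finite sets, which may depend on time. The observation and action sets are $\mathcal Y_t^k$ and $\mathcal U_t^k$.
\end{assumption}

The sets in \cite{dm} do not depend on time. Remark~\ref{rem:const} shows that our conclusions on the validity of the results of \cite{dm} also hold under that convention.

\subsection{Information Structure of the System}

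A \emph{packet} is a pair $p=(j,s)$ with $j\in\cK$ and $s\ge0$. Its content is $I_p:=(Y_s^j,U_{s-1}^j)$, where $U_{-1}^j$ is a constant. For a set $A$ of packets, we write $I_A:=(I_p)_{p\in A}$. Let $\cP_t:=\cK\times\{0,\dots,t\}$. At time $t$, agent $k$ holds the packets
\begin{equation}
M_t^k:=\{(j,s)\in\cP_t: s+d^{[j,k]}\le t\},
\end{equation}
and selects $U_t^k=g_t^k(I_{M_t^k})$. The common packets are $C_t:=\bigcap_{k}M_t^k$. The team seeks a strategy $\bg=(g_t^k)$ that minimizes
\begin{equation}
\textbf{Problem 1:}\quad \cJ(\bg):=\mathbb E^{\bg}\Big[\sum_{t=0}^T c_t(X_t,U_t^{1:K})\Big].
\end{equation}
There are finitely many strategies, so the minimum $\cJ^*$ is attained.

\subsection{Representations of the Memory}

\begin{definition}
For $A\subseteq\cP_t$, the \emph{belief}, or information state, based on $A$ is
\begin{equation}
\Pi_t[A]:=\PP^{\bg}\big((X_t,I_{\cP_t\setminus A})=\cdot\mid I_A\big).
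\end{equation}
\end{definition}

This belief depends on $\bg$ only through the control laws before time $t$. We measure the size of other data in units of the packet length
\begin{equation}
\ell_t:=\max_{(j,s)\in\cP_t}\log_2|\mathcal Y_s^j\times\mathcal U_{s-1}^j|.
\end{equation}

\begin{definition}
A \emph{representation} for agent $k$ at time $t$ is a triple $(\cA,H,\rho)$, where $\cA$ is a family of subsets of $M_t^k$, $H\subseteq M_t^k$, and $\rho\ge0$. A strategy \emph{uses} it if, almost surely,
\begin{equation}\label{eq:form}
U_t^k=\gamma\big((\Pi_t[A])_{A\in\cA},\,I_H,\,Q\big)
\end{equation}
for some function $\gamma$ and some function $Q$ of $I_{M_t^k}$ with at most $2^{\rho\ell_t}$ values. We call $H$ the \emph{raw packets} and $Q$ a \emph{summary of rate} $\rho$.
\end{definition}

The triple is fixed before the system is chosen. The functions $\gamma$ and $Q$ may depend on the whole system, including its cost. A summary of rate $\rho$ has room for $\lfloor\rho\rfloor$ raw packets.

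\begin{definition}
Fix $T\ge t$. The \emph{loss} of a representation is the supremum of $\min_{\bg}\cJ(\bg)-\cJ^*$ over all systems with horizon $T$ whose total cost takes values in $[0,1]$. The minimum is over the strategies that use the representation, with all other control laws unrestricted.
\end{definition}

The loss lies in $[0,1]$. Our problem is the following.

\textbf{Problem 2:} Given the network, $k$, $t$, and a number $b$, find the least $\rho$ for which some representation $(\cA,\emptyset,\rho)$ with $|\cA|\le b$ has zero loss.

\section{Arrival Classes}

\subsection{Construction of the Classes}

We fix a time $t$ and omit it from the following notation.

\begin{definition}
The \emph{arrival profile} of $p=(j,s)\in\cP_t$ is
\begin{equation}
\tau_p(i):=\max\{t,\ s+d^{[j,i]}\},\qquad i\in\cK.
\end{equation}
Packets with the same profile form a \emph{class}. The \emph{context} of $p$ is
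\begin{equation}
B_p:=\{q\in\cP_t:\tau_q(i)\le\tau_p(i)\text{ for all }i\in\cK\}.
\end{equation}
A set $A\subseteq\cP_t$ is \emph{closed} if $B_p\subseteq A$ for every $p\in A$.
\end{definition}

From time $t$ on, whoever holds $p$ also holds its context. The classes are partially ordered by coordinatewise comparison of their profiles, and all packets of a class have the same context. Contexts are closed, as are unions and intersections of closed sets. Every closed set is a union of classes.

\begin{lemma}\label{lem:class}
The following statements hold.
\begin{enumerate}
\item[(a)] For $r\ge t$, the set $M_r^i\cap\cP_t$ equals $\{q\in\cP_t:\tau_q(i)\le r\}$ and is closed.
\item[(b)] The set $C_t$ is contained in every context, and it is a class if it is nonempty.
\item[(c)] Every other class has at most $K-1$ packets.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. The packets of $C_t$ are those with the least possible profile $(t,\dots,t)$, which gives (b). Any other class has a profile $\tau$ with $\tau(i)>t$ for some $i$. A packet $(j,s)$ in this class satisfies $j\ne i$ and $s=\tau(i)-d^{[j,i]}$, which gives (c).
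\end{proof}

\begin{definition}\label{def:cover}
Consider a representation $(\cA,H,\rho)$ for agent $k$ at time $t$. A set $A$ \emph{covers} a packet $p$ if $p\in A\subseteq B_p$. A packet $p\in M_t^k$ is \emph{uncovered} if $p\notin H$ and no set in $\cA$ covers it. We denote the number of uncovered packets by $\nu(\cA,H)$.
\end{definition}

Note that a closed set covers $p$ if and only if it equals $B_p$.

\subsection{Illustrative Example}

Consider the network of Section~\ref{sec:binary} at $t=1$. Agent $1$ holds the packets $(2,0)$, $(1,0)$, and $(1,1)$. All three have $\tau_p(1)=1$, and their values of $\tau_p(2)$ are $1$, $2$, and $3$, respectively. Thus, they form three classes. The set $C_1$ covers the first packet, and $M_1^1$ covers the third. Neither covers the second, whose content is $Y_0^1$. The missing belief is the one based on the context $\{(2,0),(1,0)\}$. It assigns probability $3/4$ to $\theta=Y_0^1$, and hence it reveals the optimal action.

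\section{Results}

\subsection{Properties of the Information States}

In this subsection, we fix $t$ and the control laws before time $t$. This fixes the distribution of $(X_t,I_{\cP_t})$. We say that one variable is \emph{determined} by another if it is almost surely a function of it. The function may depend on this distribution.

\begin{lemma}\label{lem:calc}
Let $A,A'\subseteq\cP_t$.
\begin{enumerate}
\item[(a)] Given $\Pi_t[A]$, the variable $I_A$ is independent of $(X_t,I_{\cP_t\setminus A})$.
\item[(b)] If $A\subseteq A'$, then $\Pi_t[A']$ is determined by $\Pi_t[A]$ and $I_{A'\setminus A}$.
\item[(c)] The belief $\Pi_t[A\cup A']$ is determined by $\Pi_t[A]$, $\Pi_t[A']$, and $\Pi_t[A\cap A']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\Pi_t[A]$ is a function of $I_A$ and equals the conditional distribution in question. Part (b) follows by conditioning $\Pi_t[A]$ on the value of $I_{A'\setminus A}$.

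For (c), take two realizations of $I_{A\cup A'}$ with positive probability on which the three beliefs agree. Write the shared value of $\Pi_t[A\cap A']$ as $\mu(x,y,w)$. Here, $x$ is the content of $A\setminus A'$, $y$ is the content of $A'\setminus A$, and $w$ collects the state and the packets outside $A\cup A'$. Let $(x_1,y_1)$ and $(x_2,y_2)$ be the values in the two realizations. Agreement of $\Pi_t[A]$ means that $\mu(x_1,\cdot,\cdot)$ and $\mu(x_2,\cdot,\cdot)$ are positive multiples of each other. Agreement of $\Pi_t[A']$ means the same for $\mu(\cdot,y_1,\cdot)$ and $\mu(\cdot,y_2,\cdot)$. Thus,
\begin{equation*}
\mu(x_1,y_1,\cdot)\propto\mu(x_2,y_1,\cdot)\propto\mu(x_2,y_2,\cdot).
\end{equation*}
After normalization, the first and last terms are the two values of $\Pi_t[A\cup A']$.
\end{proof}

The next property lets each agent choose, class by class, between a belief and raw packets.

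\begin{lemma}\label{lem:recover}
Suppose that every $p\in M_t^k$ satisfies $p\in H$ or $B_p\in\cA$. Then, for every closed $B\subseteq M_t^k$, the belief $\Pi_t[B]$ is determined by $(\Pi_t[A])_{A\in\cA}$ and $I_H$.
\end{lemma}

\begin{proof}
We use induction on $|B|$. The belief $\Pi_t[\emptyset]$ is constant. For nonempty $B$, let $E$ be a maximal class in $B$, and let $p\in E$. The sets $B\setminus E$ and $B_p\setminus E$ are closed and smaller than $B$.

If $B_p\ne B$, then $B_p$ is also smaller than $B$. We apply Lemma~\ref{lem:calc}(c) to $B_p$ and $B\setminus E$, whose union is $B$ and whose intersection is $B_p\setminus E$.

If $B_p=B$, then $B\in\cA$ or $E\subseteq H$. In the first case there is nothing to prove. In the second, we apply Lemma~\ref{lem:calc}(b) to $B\setminus E$ and $B$.
\end{proof}

The last property states that the agents can regenerate all packets from the beliefs, consistently with one another.

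\begin{lemma}\label{lem:resample}
There exist a random vector $\omega$, independent of all system variables, and variables $(\tilde I_p)_{p\in\cP_t}$ such that:
\begin{enumerate}
\item[(a)] $(X_t,\tilde I_{\cP_t})$ has the same distribution as $(X_t,I_{\cP_t})$;
\item[(b)] for every closed $A$, the variable $\tilde I_A$ is a function of $\omega$ and $(\Pi_t[B_p])_{p\in A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Structural Result}

\begin{theorem}\label{thm:upper}
For every $k$ and $t$, let $(\cA_t^k,H_t^k,0)$ be a representation such that every $p\in M_t^k$ satisfies $p\in H_t^k$ or $B_p\in\cA_t^k$, where contexts are taken at time $t$. Then every system has an optimal strategy that uses all these representations simultaneously. In particular, it has an optimal strategy of the form
\begin{equation}\label{eq:beliefs}
U_t^k=\gamma_t^k\big((\Pi_t[B_p])_{p\in M_t^k}\big)\quad\text{for all }k,t.
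\end{equation}
\end{theorem}

\begin{proof}
We proceed forward in time. Let $\bg$ be an optimal strategy that uses the given representations at all times before $t$. For $t=0$, any optimal strategy qualifies. Take $\omega$ and $\tilde I$ from Lemma~\ref{lem:resample}.

For each value of $\omega$, define a strategy $\bg^\omega$ that agrees with $\bg$ before time $t$ and selects
\begin{equation}\label{eq:fake}
U_r^i=g_r^i\big(\tilde I_{M_r^i\cap\cP_t},\,I_{M_r^i\setminus\cP_t}\big),\qquad r\ge t.
\end{equation}
This strategy is feasible. Indeed, $M_r^i\cap\cP_t$ is closed by Lemma~\ref{lem:class}(a), so agent $i$ holds the context of each of its packets and can compute the first argument by Lemma~\ref{lem:resample}(b). Actions at realizations of probability zero are chosen arbitrarily.

The costs before time $t$ are unchanged. Under $\bg$, the total cost from time $t$ on is a deterministic function
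\begin{equation*}
\Phi(X_t,I_{\cP_t},W_{t:T},V_{t+1:T}^{1:K}).
\end{equation*}
By \eqref{eq:fake}, the corresponding cost under $\bg^\omega$ is the same function with $\tilde I_{\cP_t}$ in place of $I_{\cP_t}$. The noises in this expression are independent of $(X_t,I_{\cP_t},\omega)$. Thus, Lemma~\ref{lem:resample}(a) shows that the average of $\cJ(\bg^\omega)$ over $\omega$ is $\cJ^*$. We fix a value of $\omega$ for which $\bg^\omega$ is optimal.

Under this strategy, $U_t^k$ is a function of $(\Pi_t[B_p])_{p\in M_t^k}$ for every $k$. By Lemma~\ref{lem:recover}, the strategy uses the given representations at time $t$. The control laws before $t$, and hence the beliefs up to time $t$, have not changed. This completes the induction.
\end{proof}

At most $KD$ packets of $\cP_t$ lie outside $C_t$. By Lemma~\ref{lem:class}(b), the law \eqref{eq:beliefs} has at most $KD+1$ distinct arguments, each a distribution of the state and at most $KD$ packets. For constant alphabets, its domain does not grow with time once $t\ge D$.

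\subsection{Lower Bound}

The lower bound rests on an agreement game. Let $n$ be a prime and $N$ a positive integer. Let $\cR$ be the set of polynomials in $K$ variables over the field $\FF_n$ with degree less than $N$ in each variable. Thus, $|\cR|=n^{N^K}$. Suppose that the agents know $R\in\cR$, and that each agent misses her own coordinate of a random point $Z$. The next lemma shows that they can rarely agree on another polynomial with the same value at $Z$.

\begin{lemma}\label{lem:agree}
Fix $R\in\cR$, and let $Z$ be uniform on $\FF_n^K$. For each $i\in\cK$, let $G_i\in\cR$ be a function of $(Z_j)_{j\ne i}$. Then
\begin{multline*}
\PP\big(G_1=\dots=G_K\ne R,\ G_1(Z)=R(Z)\big)\\
\le (KN/n)^{1/K}.
\end{multline*}
\end{lemma}

\begin{proof}
For $G\in\cR\setminus\{R\}$, let $S_G\subseteq\FF_n^K$ be the set of points at which the event occurs with $G_1=G$. Let $w_G:=|S_G|/n^K$. A nonzero polynomial of total degree at most $KN$ vanishes on at most a fraction $KN/n$ of $\FF_n^K$ \cite{sch}. Applying this to $G-R$ gives $w_G\le KN/n$.

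The Loomis--Whitney inequality \cite{lw} states that $|S|^{K-1}\le\prod_i|S^{-i}|$ for a finite set $S$ of $K$-tuples, where $S^{-i}$ is the projection of $S$ that omits coordinate $i$. We have $|S_G^{-i}|\le n^{K-1}\PP(G_i=G)$. Thus,
\begin{equation*}
w_G^{(K-1)/K}\le\prod_{i}\PP(G_i=G)^{1/K}\le\frac1K\sum_i\PP(G_i=G).
\end{equation*}
The right side sums to at most one over $G$. Hence, $\sum_G w_G\le\max_G w_G^{1/K}\le(KN/n)^{1/K}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\ge t+D$, and let $(\cA,H,\rho)$ be any representation for agent $k$ at time $t$ with $\rho<\nu(\cA,H)$. For every $\varepsilon>0$, there is a system with total cost in $\{0,1\}$ and $\cJ^*=0$ in which every strategy that uses the representation has $\cJ(\bg)\ge1-\varepsilon$. In this system, the actions do not affect any observation.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

In the construction, each uncovered packet carries a random polynomial, and Lemma~\ref{lem:agree} forces every agent to repeat this polynomial when she receives it. A belief that conditions on anything outside the context of the packet retains at most the restriction of the polynomial to a hyperplane. This is a fraction $1/N$ of its description.

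\begin{remark}\label{rem:const}
The system can be given constant alphabets when $\rho=0$. We embed the sets of all times in common finite sets. We charge $1/\eta$ for any action outside the original set $\mathcal U_r^i$, where $\eta$ is the least positive probability of a joint realization of the initial state and all noises. A strategy that takes such an action with positive probability has expected cost at least one. Every other strategy has the same beliefs and cost as before. The conclusions $\cJ^*=0$ and $\cJ(\bg)\ge1-\varepsilon$ remain true, although the cost is no longer bounded by one.
\end{remark}

\subsection{The Exact Trade-off}

Let $\beta_1\ge\beta_2\ge\cdots$ be the sizes of the classes contained in $M_t^k$. For an integer $b\ge0$, define
\begin{equation}
\nu_t^k(b):=\sum_{e>b}\beta_e .
\end{equation}
This number is the solution of Problem 2 whenever $T\ge t+D$.

\begin{theorem}\label{thm:trade}
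Consider agent $k$ at time $t$, and let $T\ge t+D$.
\begin{enumerate}
\item[(a)] If all sets in $\cA$ are closed, the loss of $(\cA,H,\rho)$ is $0$ for $\rho\ge\nu(\cA,H)$ and $1$ for $\rho<\nu(\cA,H)$.
\item[(b)] If $\rho\ge\nu_t^k(b)$, some representation $(\cA,\emptyset,\rho)$ with $|\cA|\le b$ has loss $0$. If $\rho<\nu_t^k(b)$, every such representation has loss $1$, whether or not its sets are closed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\rho\ge\nu(\cA,H)$, let $Q$ be the content of the uncovered packets. Every other packet $p\in M_t^k$ satisfies $p\in H$ or $B_p\in\cA$. Theorem~\ref{thm:upper}, with all packets kept raw at the other agents and times, gives zero loss. The other case is Theorem~\ref{thm:lower}.

(b) For the first claim, apply (a) to the contexts of the $b$ largest classes. For the second, suppose that a set $A$ covers both $p$ and $q$. Then $q\in B_p$ and $p\in B_q$, so $p$ and $q$ are in the same class. Thus, $b$ sets cover packets from at most $b$ classes, and $\nu(\cA,\emptyset)\ge\nu_t^k(b)$. Theorem~\ref{thm:lower} completes the proof.
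\end{proof}

For $t\ge D$, the set $C_t$ has at least $K$ packets, so it is the largest class by Lemma~\ref{lem:class}. Therefore,
\begin{align}
\nu_t^k(1)&=|M_t^k\setminus C_t|=\sum_{j\in\cK}\big(\max_{i}d^{[j,i]}-d^{[j,k]}\big),\label{eq:one}\\
\nu_t^k(b)&\ge\nu_t^k(1)-(b-1)(K-1),\qquad b\ge1.\label{eq:save}
\end{align}
By \eqref{eq:one}, the common information approach has the best possible rate for one belief. By \eqref{eq:save}, no choice of $K$ beliefs saves more than $(K-1)^2$ further packets, however long the delays are.

\subsection{Illustrative Examples}

Let $t\ge D$ and $b\ge1$. Suppose first that $d^{[j,k]}=d$ for all $j\ne k$. Each agent holds $d$ packets outside $C_t$, all in different classes. Thus, $\nu_t^k(b)=\max\{d+1-b,0\}$. The common belief $\Pi_t[C_t]$ and the private belief $\Pi_t[M_t^k]$ suffice for all systems exactly when $d=1$.

Next, consider a directed ring with unit delays. Each packet outside $C_t$ is held by a different proper arc of the ring, and each proper arc occurs. An agent belongs to $K(K-1)/2$ such arcs. To act on beliefs alone in all systems, she needs exactly $K(K-1)/2+1$ of them.

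\section{Comparison with the Prescription Approach}

\subsection{The Structural Result for Nested Information States}

We recall the objects of \cite{dm} as sets of packets. The accessible and inaccessible information are
\begin{equation*}
A_t^m:=\bigcap_{i\le m}M_t^i,\qquad L_t^{[i,m]}:=M_t^i\setminus A_t^m\quad(i\le m).
\end{equation*}
The state $S_t^m$ consists of $X_t$ and the packets in the sets $L_t^{[i,\max\{i,m\}]}$, $i\in\cK$. The information state $\Pi_t^m$ is the conditional distribution of $S_t^m$ given $I_{A_t^m}$. The definition in \cite{dm} also conditions on past prescriptions, which are functions of $I_{A_t^m}$. The structural form of \cite[Theorem 2]{dm} is
\begin{equation}\label{eq:dm}
U_t^k=\gamma_t^k\big(\Pi_t^k,\dots,\Pi_t^K,I_{L_t^{[k,k]}}\big)\quad\text{for all }k,t.
\end{equation}
We call a form \emph{valid} on an indexed network if every system on it, with any horizon, has at least one optimal strategy of that form.

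\begin{definition}
The \emph{holders} of $p\in\cP_t$ are $\cK_p:=\{i:p\in M_t^i\}$. The packet $p$ is \emph{early} if $\cK_p=\{1,\dots,m\}$ for some $m$ and $B_p\ne A_t^m$. Let $E_t^k$ be the set of early packets in $M_t^k$.
\end{definition}

If $\cK_p=\{1,\dots,m\}$, then $B_p\subseteq A_t^m$ because $A_t^m$ is closed. Thus, $p$ is early exactly when some agent receives it before she has all of $A_t^m$.

\begin{theorem}\label{thm:presc}
Fix a network and an indexing of its agents.
\begin{enumerate}
\item[(a)] The following corrected form is valid:
\begin{equation}\label{eq:fix}
U_t^k=\gamma_t^k\big(\Pi_t^k,\dots,\Pi_t^K,I_{L_t^{[k,k]}},I_{E_t^k}\big).
\end{equation}
\item[(b)] Let $T\ge t+D$. If $I_{E_t^k}$ in \eqref{eq:fix} is replaced, for one pair $(k,t)$, by a summary of rate $\rho<|E_t^k|$, then the loss is $1$.
\item[(c)] The form \eqref{eq:dm} is valid if and only if the following holds. Whenever $j\in\cK$, an integer $a\ge0$, and $m<K$ satisfy $\{i:d^{[j,i]}\le a\}=\{1,\dots,m\}$, we have
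\begin{equation}\label{eq:cond}
d^{[l,i]}-\max_{h\le m}d^{[l,h]}\le d^{[j,i]}-a
\end{equation}
for all $l\in\cK$ and $i>m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first express \eqref{eq:dm} as a representation. Let $H_t^k$ consist of the packets $p\in M_t^k$ for which $\cK_p$ is not of the form $\{1,\dots,m\}$. A packet $p$ is absent from $S_t^m$ if and only if $\{1,\dots,\max\{i,m\}\}\subseteq\cK_p$ for every $i\in\cK_p$. This means that $\cK_p=\{1,\dots,m'\}$ for some $m'\ge m$. Hence, for $m\ge k$, the state $S_t^m$ consists of $X_t$, the packets outside $A_t^m$, and the packets in $A_t^m\cap H_t^k$. It follows that $\Pi_t^m$ is the product of $\Pi_t[A_t^m]$ and the point mass at the content of $A_t^m\cap H_t^k$.

In addition, $L_t^{[k,k]}=H_t^k\setminus A_t^k$. Thus, the arguments of \eqref{eq:dm} determine, and are determined by, those of the representation
\begin{equation}\label{eq:rep}
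\big(\{A_t^k,\dots,A_t^K\},\,H_t^k,\,0\big).
\end{equation}

Let $p\in M_t^k\setminus H_t^k$, so that $\cK_p=\{1,\dots,m\}$ with $m\ge k$. The smallest conditioning set in \eqref{eq:rep} that contains $p$ is $A_t^m$, and it contains $B_p$. Thus, $p$ is covered if and only if $B_p=A_t^m$. The uncovered packets are therefore exactly those of $E_t^k$. Parts (a) and (b) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

By (a) and (b), the form \eqref{eq:dm} is valid if and only if no packet is early at any time. The packet $p=(j,t-a)$ has holders $\{i:d^{[j,i]}\le a\}$. Suppose that this set is $\{1,\dots,m\}$. If $m=K$, then $B_p=C_t=A_t^K$, and $p$ is not early. Let $m<K$. The newest packet of agent $l$ in $A_t^m$, if there is one, is
\begin{equation*}
q_l=\big(l,\ t-\max_{h\le m}d^{[l,h]}\big).
\end{equation*}
We have $A_t^m\subseteq B_p$ if and only if $\tau_{q_l}(i)\le\tau_p(i)$ for all these packets and all $i$. For $i\le m$, both sides equal $t$. For $i>m$, we have $\tau_p(i)=t-a+d^{[j,i]}>t$, and the inequality is \eqref{eq:cond}. Thus, the condition excludes early packets at all times. Conversely, $p$ and all $q_l$ exist when $t\ge D$, so a violation of \eqref{eq:cond} produces an early packet.
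\end{proof}

The proof shows that $\Pi_t^k$ stores some packets verbatim as point masses. They count as raw packets in our trade-off. This is why \eqref{eq:dm} can be valid on the directed ring without contradicting Theorem~\ref{thm:trade}.

\begin{corollary}\label{cor:net}
If every link has delay one, then \eqref{eq:dm} is valid for every indexing. If no link leaving agent $1$ has delay one, then \eqref{eq:dm} is not valid. For $K=2$, it is valid if and only if $d^{[1,2]}=1$.
\end{corollary}

\begin{proof}
Suppose that all links have delay one, and take $j,a,m,i$ as in Theorem~\ref{thm:presc}(c). Since $d^{[j,i]}>a$, a shortest path from $j$ to $i$ passes through an agent $h$ with $d^{[j,h]}=a$. Then $h\le m$ and $d^{[l,i]}\le d^{[l,h]}+d^{[j,i]}-a$, which gives \eqref{eq:cond}.

If no link leaving agent $1$ has delay one, then \eqref{eq:cond} fails for $j=l=m=a=1$. Finally, if $K=2$ and $d^{[1,2]}=1$, the only case to check is $j=m=1$ and $a=0$. There, \eqref{eq:cond} is the triangle inequality.
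\end{proof}

\begin{remark}
The argument for \eqref{eq:dm} breaks down in Step 4.3 of \cite[Appendix D]{dm}. The future information states of agents $i>k$ depend on the content of $A_t^k\setminus A_t^i$. Agent $k$ knows this content, but it need not be a function of her information states, so it cannot be removed from her cost-to-go.
\end{remark}

\subsection{The Simplification by Connection Terms}

The connection term $\Lambda_t^{[m,m+1]}$ of \cite{dm} is the conditional distribution, given $I_{A_t^{m+1}}$, of the packets that belong to $S_t^{m+1}$ but not to $S_t^m$. We only use that these packets lie outside $C_t$. For agent $1$, the simplified form of \cite[Theorem 3]{dm} is
\begin{equation}\label{eq:conn}
U_t^1=\gamma_t^1\big(\Pi_t^1,\Lambda_t^{[1,2]},\dots,\Lambda_t^{[K-1,K]}\big).
\end{equation}

\begin{theorem}\label{thm:conn}
Consider any network and indexing, any $t\ge D$ and $T\ge t+D$, and any $\varepsilon>0$. There is a system with total cost in $\{0,1\}$ and $\cJ^*=0$ in which every strategy that satisfies \eqref{eq:conn} at time $t$ has $\cJ(\bg)\ge1-\varepsilon$.
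\end{theorem}

\begin{proof}
Choose $p\in C_t$, and let $\cA=\{M_t^1\}$ and $H=M_t^1\setminus\{p\}$. The packet $(1,t)$ lies in $M_t^1$ but not in $B_p=C_t$. Thus, $p$ is the only uncovered packet. Take the system of Appendix B for $(\cA,H,0)$.

In this system, $I_p$ is independent of $I_{\cP_t\setminus\{p\}}$. Hence, $\Lambda_t^{[m,m+1]}$ is a function of the content of $A_t^{m+1}\setminus\{p\}$, which is part of $I_H$. By the proof of Theorem~\ref{thm:presc}, $\Pi_t^1$ is determined by $\Pi_t[M_t^1]$ and the content of $H_t^1\subseteq H$. Thus, a strategy that satisfies \eqref{eq:conn} uses $(\cA,H,0)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

By Remark~\ref{rem:const}, the characterization in Theorem~\ref{thm:presc}(c), Corollary~\ref{cor:net}, and the failure of \eqref{eq:conn} on every network also hold when only systems with constant alphabets are admitted.

\section{Discussion and Concluding Remarks}

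We have shown that, in the worst case over finite systems, a belief replaces one arrival class of packets and no more. The common information approach and the form \eqref{eq:beliefs} lie on the resulting trade-off, with one belief and with no raw data, respectively. The prescription approach is valid exactly when each packet that it discards has one of the accessible information sets as its context.

\subsection{Aspects of Indexing and Implementation}

The indexing of the agents affects whether \eqref{eq:dm} is valid. Consider two agents with delays one and two. The rule suggested in \cite[Section VI-A]{dm} gives the first index to the agent with the larger memory. Her outgoing delay is two, so \eqref{eq:dm} is not valid by Corollary~\ref{cor:net}. It is valid under the opposite indexing. The forms \eqref{eq:beliefs} and \eqref{eq:fix} are valid under both.

Our results concern the arguments of the control laws. The agents still store and forward packets as the model requires, and they use them to compute their beliefs. We make no claim about the time needed to find an optimal strategy.

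\subsection{Limitations and Future Research Directions}

The lower bound concerns conditioning sets that do not depend on the system. A particular system may admit much more compression. The loss approaches one along systems with growing alphabets, and rates are measured against the packets that exist at the time of the decision. Section~\ref{sec:binary} shows that a positive loss already occurs with binary observations and actions. We have not determined the largest loss for a given alphabet size. We also leave open which individual families of non-closed sets have zero loss. By Theorem~\ref{thm:trade}(b), such families cannot improve the trade-off.

\section*{Appendix A\\Proof of Lemma \ref{lem:resample}}

List the classes as $E_1,\dots,E_m$ in an order that extends their partial order. Let $B_e$ be the context of $E_e$, and let $\Sigma_e:=\Pi_t[B_e]$. Then $B_e\setminus E_e\subseteq E_1\cup\dots\cup E_{e-1}$. Let $\kappa_e$ be the conditional distribution of $I_{E_e}$ given
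\begin{equation}\label{eq:small}
\big(\Sigma_e,\ I_{B_e\setminus E_e}\big),
\end{equation}
defined arbitrarily at arguments of probability zero. The proof has three steps.

\textit{Step 1.} By Lemma~\ref{lem:calc}(a), the pair $(I_{E_e},I_{B_e\setminus E_e})$ is independent of $(X_t,I_{\cP_t\setminus B_e})$ given $\Sigma_e$. Conditioning further on $I_{B_e\setminus E_e}$ shows that $\kappa_e$ is also the conditional distribution of $I_{E_e}$ given
\begin{equation}\label{eq:large}
\big(X_t,\ \Sigma_e,\ I_{\cP_t\setminus E_e}\big).
\end{equation}

\textit{Step 2.} Every $\Sigma_{e'}$ is determined by \eqref{eq:large}. If $B_{e'}$ is disjoint from $E_e$, this holds because $\Sigma_{e'}$ is a function of $I_{B_{e'}}$. Otherwise, $B_e\subseteq B_{e'}$, and it follows from Lemma~\ref{lem:calc}(b). Hence, the tuple
\begin{equation}\label{eq:mid}
\big(X_t,\ \Sigma_{1:m},\ I_{E_1},\dots,I_{E_{e-1}}\big)
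\end{equation}
is determined by \eqref{eq:large}, and it determines \eqref{eq:small}. By the tower property, $\kappa_e$ is the conditional distribution of $I_{E_e}$ given \eqref{eq:mid}.

\textit{Step 3.} Let $\omega_1,\dots,\omega_m$ be independent uniform variables on $[0,1]$, independent of the system. For $e=1,\dots,m$, use $\omega_e$ to draw
\begin{equation*}
\tilde I_{E_e}\sim\kappa_e\big(\cdot\mid\Sigma_e,\tilde I_{B_e\setminus E_e}\big).
\end{equation*}
By Step 2 and induction on $e$, the tuple $(X_t,\Sigma_{1:m},\tilde I_{E_1},\dots,\tilde I_{E_e})$ has the same distribution as $(X_t,\Sigma_{1:m},I_{E_1},\dots,I_{E_e})$. The case $e=m$ gives (a). Also by induction, $\tilde I_{E_e}$ is a function of $\omega$ and the beliefs $\Sigma_{e'}$ with $E_{e'}\subseteq B_e$. This gives (b).\hfill$\square$

\section*{Appendix B\\Proof of Theorem \ref{thm:lower}}

Let $\cN\subseteq M_t^k$ be the set of uncovered packets, and let $\nu=|\cN|>\rho$. Take a large integer $N$ and a prime $n\ge N^2$, and let $\cR$ be as in Section IV-C. All profiles and contexts refer to time $t$. The proof has five steps.

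\textit{Step 1: The system.} The initial state is $X_0=(Z_p,\xi_p)_{p\in\cN}$, where the variables $Z_p\in\FF_n^K$ and $\xi_p\in\FF_n$ are independent and uniform. We call the coordinates $Z_{p,i}$ \emph{keys}. At later times, the state consists of $X_0$ and a record of all past actions.

For $p=(j,s)\in\cN$, let the measurement noise $V_p:=V_s^j$ be uniform on $\cR$, and define the polynomial
\begin{equation*}
R_p:=V_p-V_p(Z_p)+\xi_p .
\end{equation*}
All other noises are constant. Given $Z_p$, the polynomial $V_p-V_p(Z_p)$ is uniform among the elements of $\cR$ that vanish at $Z_p$. Adding an independent uniform constant makes it uniform on $\cR$. Thus, the polynomials $R_p$ and the keys are mutually independent and uniform, and $\xi_p=R_p(Z_p)$. We regard the states, observations, and actions as functions of these independent variables.

The observation in a packet $q\in\cP_t$ consists of:
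\begin{enumerate}
\item the polynomial $R_q$, if $q\in\cN$;
\item every key $Z_{p,i}$ with $\tau_q(i)>\tau_p(i)$.
\end{enumerate}
It is a function of the state and the measurement noise, as the model requires. Observations after time $t$ are constant.

The action of agent $i$ at time $r$ consists of one polynomial $G_{p,i}\in\cR$ for each $p\in\cN$ with $\tau_p(i)=r$. If there is no such $p$, her action set has one element. Since $t\le\tau_p(i)\le t+D\le T$, all actions before time $t$ are constant, and every $G_{p,i}$ is chosen by time $T$. In particular, we can identify $X_t$ with $X_0$, and
\begin{equation}\label{eq:len}
\ell_t\le(N^K+\nu K)\log_2 n .
\end{equation}

The only cost is incurred at time $T$. It is $0$ if
\begin{equation}\label{eq:win}
G_{p,1}=\dots=G_{p,K}\ \text{ and }\ G_{p,1}(Z_p)=\xi_p
\end{equation}
for every $p\in\cN$, and it is $1$ otherwise. Agent $i$ holds $p$ at time $\tau_p(i)$, so she can select $G_{p,i}=R_p$. Thus, $\cJ^*=0$.

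\textit{Step 2: Agent $i$ selects $G_{p,i}$ without the key $Z_{p,i}$.} Fix any strategy. We claim that $U_r^i$ is a function of the observations in $M_r^i$, as in a partially nested team \cite{hc}. If $(j,s)\in M_r^i$ with $s\ge1$, then $s-1<r$, and the triangle inequality gives $M_{s-1}^j\subseteq M_r^i$. By induction on time, the action $U_{s-1}^j$ in this packet is a function of the observations in $M_r^i$. This proves the claim.

Take $r=\tau_p(i)$. By Lemma~\ref{lem:class}(a), every $q\in M_r^i\cap\cP_t$ has $\tau_q(i)\le\tau_p(i)$, so it does not carry $Z_{p,i}$. Hence, $G_{p,i}$ is a function of the polynomials and the keys other than $Z_{p,i}$.

\textit{Step 3: Success requires agent $k$ to repeat the polynomials.} Fix $p\in\cN$, and condition on all polynomials $R_{p'}$ and on all $Z_{p'}$ with $p'\ne p$. The point $Z_p$ remains uniform. By Step 2 and Lemma~\ref{lem:agree}, the probability that \eqref{eq:win} holds with $G_{p,k}\ne R_p$ is at most $(KN/n)^{1/K}\le(K/N)^{1/K}$.

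Since $\cN\subseteq M_t^k$, we have $\tau_p(k)=t$ for all $p\in\cN$, and so $U_t^k=(G_{p,k})_{p\in\cN}$. A union bound shows that every strategy satisfies
\begin{equation}\label{eq:step3}
1-\cJ(\bg)\le\nu(K/N)^{1/K}+\PP\big(U_t^k=(R_p)_{p\in\cN}\big).
\end{equation}

\textit{Step 4: The beliefs and raw packets take few values.} Let $R_{p,i}$ be the polynomial in $K-1$ variables obtained from $R_p$ by setting its $i$th variable to $Z_{p,i}$. Let
\begin{equation*}
\Xi:=(Z_{p,i},R_{p,i})_{p\in\cN,\,i\in\cK}.
\end{equation*}
This variable takes at most $n^{\nu K(1+N^{K-1})}$ values. It determines $I_H$, because $H$ is disjoint from $\cN$ and so its packets carry only keys.

We show that $\Xi$ also determines $\Pi_t[A]$ for every $A\in\cA$. Conditioning on $I_A$ fixes the keys carried by $A$ and the polynomials $R_p$ with $p\in A\cap\cN$. The other keys and polynomials remain independent and uniform. A fixed polynomial $R_p$ appears in no packet outside $A$. It enters $(X_t,I_{\cP_t\setminus A})$ only through the value $\xi_p=R_p(Z_p)$.

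Since $p\in A$ is uncovered, there is a packet $q\in A\setminus B_p$. Then $\tau_q(i)>\tau_p(i)$ for some $i$, so $q$ carries $Z_{p,i}$, and this key is fixed. Hence, $R_{p,i}$ is fixed, and $\xi_p$ is its value at the other coordinates of $Z_p$. The conditional distribution $\Pi_t[A]$ therefore depends on $I_A$ only through the fixed keys and one such restriction for each $p\in A\cap\cN$. All of these are components of $\Xi$.

\textit{Step 5: Counting.} Suppose that $\bg$ uses the representation. By Step 4 and \eqref{eq:form}, the action $U_t^k$ is a function of $(\Xi,Q)$. By \eqref{eq:len}, it takes at most
\begin{equation*}
n^{\nu K(1+N^{K-1})+\rho(N^K+\nu K)}
\end{equation*}
values. The tuple $(R_p)_{p\in\cN}$ is uniform on $n^{\nu N^K}$ values, and it can equal $U_t^k$ only if it lies in the range of $U_t^k$. Substituting in \eqref{eq:step3}, we obtain
\begin{multline*}
1-\cJ(\bg)\le\nu(K/N)^{1/K}\\
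+n^{-(\nu-\rho)N^K+\nu K(1+\rho+N^{K-1})}.
\end{multline*}
The numbers $K$, $\nu$, and $\rho<\nu$ are fixed, so both terms tend to zero as $N\to\infty$. For large $N$, their sum is at most $\varepsilon$.\hfill$\square$

\end{document}
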